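# A Parallelogram Proof of Logarithmic Regret for Margin Equipped Monotone Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online guarantee for margin equipped monotone retargeting (MEMR) states that gradient descent on $\sigma$ strongly convex losses with $L$ Lipschitz continuous gradients has regret $\mathcal O(\frac{L^2}{\sigma}\log T)$. The algorithm has no projection step, so the classical analysis needs a second argument to control the gradients along the trajectory. We give a proof that needs no such argument. It evaluates the two hypotheses at one point, the comparator displaced by the current step, and the resulting inequality telescopes. The coefficient of $\log T$ obtained this way is exact. One more completed square verifies the hypotheses for the ranking loss, without Hessians.

## 1 INTRODUCTION

A ranking system often has to learn while it serves queries. Acharyya and Ghosh [1], building on monotone retargeting [2], turn this task into online convex optimization. Their Theorem 1 asserts that gradient descent with learning rate $\frac1{\sigma t}$ has regret $\mathcal O(\frac{L^2}{\sigma}\log T)$ on strongly convex losses with $L$ Lipschitz continuous gradients.

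For the proof they refer to Hazan, Agarwal and Kale [9], who assume that the gradients are *bounded*. The difference matters, because MEMR runs over all of $\mathbb R^n$, where no strongly convex function has bounded gradients.

The available arguments are of three kinds.

(i) Potential arguments [9], [8], [3] expand the squared distance to the comparator. They are the shortest, and they also give the upper bound in the recent minimax analysis [12].

(ii) Leader and duality arguments [10], [11] accumulate lower bounds on the losses. Like the first kind, they end with a sum of squared gradients at the iterates, which remains to be estimated.

(iii) Smoothness arguments estimate that sum through a further inequality, such as self-boundedness [15] or co-coercivity.

The closest earlier work is of the third kind. Gao, He and Udell [5] transfer the gradients from the iterates to the comparator. Their strongly convex theorem uses a bounded domain, a gradient bound and an adaptive learning rate. Grimmer and Li [7] treat a fixed objective with unbounded gradients, which they control by function values. They also exhibit exponential growth of the early iterates.

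In this paper (i) we prove the theorem of [1], for its own algorithm and its own smoothness hypothesis, by one substitution and one telescoping sum. Outside a fixed number of opening rounds, no gradient at an iterate is estimated. (ii) We replace the Hessian computations that connect the theorem to ranking by a completed square. (iii) We make explicit the length scale and the additive constant hidden in the $\mathcal O(\cdot)$, and show that neither can be removed.

If $L$ is instead read as a bound on the gradients, our lemma gives the theorem of [9] with its exact constant. In that case it reduces to the classical proof, and we do not claim to shorten that proof.

Two ideas are borrowed. Comparing a lower and an upper bound at an auxiliary point is the textbook way to prove co-coercivity [4, Section 3.2]. Requiring an upper bound only around the comparator is in the spirit of Grimmer [6]. Our contribution is a choice of auxiliary point for which the comparison is already the regret inequality. We have not seen this choice elsewhere.

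Our **notation** is as follows. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $A^\dagger$ is the transpose of $A$, and $\succeq$ is the semidefinite order.

## 2 BACKGROUND

**Strong Convexity and Smoothness:** Let $0<\sigma\le L$. A differentiable $f:\mathbb R^n\to\mathbb R$ is $\sigma$ strongly convex with $L$ Lipschitz continuous gradient if and only if

$$\frac\sigma2\|v-w\|^2\;\le\; f(v)-f(w)-\langle\nabla f(w),v-w\rangle\;\le\;\frac L2\|v-w\|^2\qquad\forall v,w. \tag{1}$$

The left inequality is the definition of strong convexity. For convex $f$, the right one is equivalent to the Lipschitz condition [13, Theorem 2.1.5].

**The Online Algorithm:** In round $t$ the learner plays $w_t$, is charged $f_t(w_t)$, and updates

$$w_{t+1}=w_t-\frac{1}{\sigma t}\,g_t,\qquad g_t=\nabla f_t(w_t). \tag{2}$$

The adversary may choose $f_t$ after seeing $w_t$. The constants $\sigma$ and $L$ always refer to the losses $f_t$. We write $m_t$ for the minimizer of $f_t$. The regret against a comparator $u$ is

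$$R_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).$$

**The Ranking Loss:** This is needed only in Section 3.4. A round of MEMR supplies a feature matrix $A\in\mathbb R^{d\times n}$ and a nonempty closed convex set $\mathcal R\subset\mathbb R^d$ of admissible targets, which encodes the order and any fixed margins. It also supplies an $s$ strongly convex $\phi:\mathbb R^d\to\mathbb R$ with $\ell$ Lipschitz continuous gradient.

The Legendre conjugate $\psi$ of such a $\phi$ is $1/\ell$ strongly convex and has $1/s$ Lipschitz continuous gradient [14, Proposition 12.60]. The Bregman divergence $D_\phi(x\|y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ satisfies

$$D_\phi\big(r\,\|\,(\nabla\phi)^{-1}(z)\big)=\phi(r)+\psi(z)-\langle r,z\rangle .$$

The loss of the round is therefore $G(w)=\min_{r\in\mathcal R}F(r,w)$, where

$$F(r,w)=\frac1d\Big[\phi(r)+\psi(Aw)-\langle r,Aw\rangle+C_rD_\phi(r\|q)+\frac{C_w}2\|Aw\|^2\Big]+\frac C2\|w\|^2-\langle c,r\rangle. \tag{3}$$

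Here $C_r,C_w,C\ge0$ are the regularization weights of the round and $q$ is a fixed center. With fixed margins, $c=0$. In the large margin variant, eliminating the gap variables leaves a reward that is linear in $r$, and $c$ represents it.

## 3 FORMULATION

Sections 3.1 and 3.2 contain the entire proof of the theorem: the first treats one round and the second adds up the rounds. Section 3.3 compares the proof with the classical one. Section 3.4 applies it to ranking.

### 3.1 One Round

Strong convexity puts a parabola below the loss at the iterate $w$. Smoothness puts a parabola above the loss at the comparator $u$. We compare the two at the fourth vertex of the parallelogram through $w$, the next iterate $w^+$, and $u$.

**Lemma 1.** *Let $\sigma,L\ge0$, and let $w,u,g,a\in\mathbb R^n$ be such that for all $v$*

$$f(w)+\langle g,v-w\rangle+\frac\sigma2\|v-w\|^2\;\le\;f(v)\;\le\;f(u)+\langle a,v-u\rangle+\frac L2\|v-u\|^2 .$$

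*If $\lambda>L$ and $w^+=w-g/\lambda$, then*

$$f(w)-f(u)\;\le\;\frac\lambda2\|w-u\|^2-\frac{\lambda+\sigma}2\|w^+-u\|^2+\frac{\|a\|^2}{2(\lambda-L)}. \tag{4}$$

*Proof.* Put $\delta=w-w^+$ and $y=w^+-u$, and take $v=u+\delta=w-y$. Since $g=\lambda\delta$, the hypothesis gives

$$\begin{aligned}f(w)-f(u)&\le\lambda\langle\delta,y\rangle-\frac\sigma2\|y\|^2+\langle a,\delta\rangle+\frac L2\|\delta\|^2\\&=\frac\lambda2\|\delta+y\|^2-\frac{\lambda+\sigma}2\|y\|^2+\Big[\langle a,\delta\rangle-\frac{\lambda-L}2\|\delta\|^2\Big].\end{aligned}$$

Here $\delta+y=w-u$, and the bracket is at most $\frac{\|a\|^2}{2(\lambda-L)}$. □

### 3.2 Logarithmic Regret

**Theorem 1.** *Let $f_1,\dots,f_T$ be $\sigma$ strongly convex on $\mathbb R^n$ with $L$ Lipschitz continuous gradients, and let $k=\lceil L/\sigma\rceil$. Let $u$ be any point, and let $D$ bound its distance to $w_1$ and to $m_1,\dots,m_T$. Then algorithm (2) satisfies*

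$$R_T(u)\;\le\;\frac{L^2D^2}{2\sigma}(1+\log T)+2k\,16^kLD^2 .$$

*Proof.* By (1), Lemma 1 applies in every round $t>k$, with $\lambda=\sigma t$, $g=g_t$ and $a=\nabla f_t(u)$. We have $\|a\|\le L\|u-m_t\|\le LD$ and $\lambda-L\ge\sigma(t-k)$. Writing $\Phi_t=\frac{\sigma t}2\|w_t-u\|^2$, we obtain

$$f_t(w_t)-f_t(u)\le\Phi_t-\Phi_{t+1}+\frac{L^2D^2}{2\sigma(t-k)} .$$

These rounds, if there are any, contribute at most $\Phi_{k+1}+\frac{L^2D^2}{2\sigma}(1+\log T)$.

What remains involves only the first $k$ rounds, so a crude estimate suffices. Let $e_t=\|w_t-u\|+D$, which is at least $\|w_t-m_t\|$. Then $\|g_t\|\le Le_t$, so $e_{t+1}\le(1+k/t)e_t$. Hence

$$e_t\le2D\binom{2k}{k}\le4^kD\qquad\text{for }t\le \min(k,T)+1. \tag{5}$$

Each opening round contributes at most $f_t(w_t)-f_t(m_t)\le\frac L2 16^kD^2$, and $\Phi_{k+1}\le kL\,16^kD^2$. Together these are at most $2k\,16^kLD^2$. □

This is the $\mathcal O(\frac{L^2}\sigma\log T)$ bound of [1]. The symbol $D$ names the length that the $\mathcal O(\cdot)$ must hide (see Section 4).

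The theorem covers the best comparator in hindsight. Suppose every $m_t$ is within $\rho$ of $w_1$, and let $u$ minimize $\bar f=\frac1T\sum_tf_t$. By (1),

$$\frac\sigma2\|w_1-u\|^2\le\bar f(w_1)-\bar f(u)\le\frac1T\sum_t\big(f_t(w_1)-f_t(m_t)\big)\le\frac L2\rho^2 .$$

Thus $D=(1+\sqrt{L/\sigma})\rho$ serves for every $T$.

The opening rounds need separate treatment only because their steps are too long. With learning rate $\frac1{L+\sigma t}$, Lemma 1 applies from the first round, and summing (4) gives at once

$$R_T(u)\le\frac{L+\sigma}2\|w_1-u\|^2+\sum_{t=1}^T\frac{\|\nabla f_t(u)\|^2}{2\sigma t}.$$

**Summary:** After the opening rounds, each side of (1) is used once per round, at the same point. Nothing needs to be known about where the iterates go.

### 3.3 Comparison with the Classical Argument

Applied to a linear function, Lemma 1 is the classical expansion of a gradient step. It therefore also covers the bounded gradient reading of the theorem.

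**Corollary 1** ([9])**.** *Let the $f_t$ be $\sigma$ strongly convex on a closed convex set $\mathcal P$ containing $w_1$. Let each update (2) be followed by Euclidean projection on $\mathcal P$. Then for all $u\in\mathcal P$,*

$$R_T(u)\le\sum_{t=1}^T\frac{\|g_t\|^2}{2\sigma t}. \tag{6}$$

*In particular, $R_T(u)\le\frac{B^2}{2\sigma}(1+\log T)$ if $\|g_t\|\le B$ for all $t$.*

*Proof.* Apply Lemma 1 to $\langle g_t,\cdot\rangle$, with both curvature constants zero, $a=g=g_t$ and $\lambda=\sigma t$. Projection does not increase the distance to $u$, so

$$\begin{aligned}f_t(w_t)-f_t(u)&\le\langle g_t,w_t-u\rangle-\frac\sigma2\|w_t-u\|^2\\&\le\frac{\sigma(t-1)}2\|w_t-u\|^2-\frac{\sigma t}2\|w_{t+1}-u\|^2+\frac{\|g_t\|^2}{2\sigma t}.\end{aligned}$$

Sum over $t$. □

Under the hypotheses of [1], inequality (6) is only half of a proof, since its right side is not yet bounded. For comparison, here is the shortest completion we know.

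A convex function with $L$ Lipschitz continuous gradient is co-coercive, which gives $\langle g_t,w_t-m_t\rangle\ge\|g_t\|^2/L$ [13, Theorem 2.1.5]. With $\rho$ as above, $\langle g_t,w_t-w_1\rangle\ge\|g_t\|^2/L-\rho\|g_t\|$. Expanding a second squared distance and completing a square gives, for $t>k$,

$$\begin{aligned}L\|w_t-w_1\|^2-L\|w_{t+1}-w_1\|^2&\ge\frac1{\sigma t}\Big[\Big(2-\frac L{\sigma t}\Big)\|g_t\|^2-2L\rho\|g_t\|\Big]\\&\ge\frac{\|g_t\|^2}{\sigma t}-\frac{L^2\rho^2}{\sigma t-L}.\end{aligned}$$

Sum this, handle the opening rounds by (5) with $u=w_1$, and substitute into (6). The result is $R_T(u)\le\frac{L^2\rho^2}{2\sigma}\log T+\mathcal O(1)$ for all $u$. This bound measures length from $w_1$ instead of $u$, which is preferable when the comparator is far from the minimizers.

**Summary:** The classical route uses two potentials, two telescoping sums and co-coercivity. Theorem 1 uses one potential, one sum and the inequalities (1). Both need the estimate of the opening rounds.

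### 3.4 Online Learning of Permutations

In [1] the curvature of $G$ is obtained by proving joint convexity of $F$ from a block Hessian and then differentiating twice under the minimum. Both steps can be avoided by holding the optimal target fixed.

**Proposition 1.** *Let $r^*$ minimize $F(\cdot,w)$ over $\mathcal R$. Let $g=\nabla_wF(r^*,w)$ and $\gamma=C_w+\frac1\ell-\frac1{s(1+C_r)}$. Then for every $v$, with $y=A(v-w)$,*

$$\frac{\gamma}{2d}\|y\|^2\;\le\;G(v)-G(w)-\langle g,v-w\rangle-\frac C2\|v-w\|^2\;\le\;\frac{C_w+1/s}{2d}\|y\|^2. \tag{7}$$

*In particular, $G$ is differentiable and $\nabla G(w)=g$.*

*Proof.* Let $\alpha=s(1+C_r)$. The function $F(\cdot,w)$ is $\alpha/d$ strongly convex. So $r^*$ exists, and $F(r,w)-F(r^*,w)\ge\frac\alpha{2d}\|r-r^*\|^2$ for all $r\in\mathcal R$. Only the bilinear term of (3) involves both arguments. Hence for $r\in\mathcal R$,

$$F(r,v)-F(r^*,v)\ge\frac1d\Big[\frac\alpha2\|r-r^*\|^2-\langle r-r^*,y\rangle\Big]\ge-\frac{\|y\|^2}{2\alpha d}.$$

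Minimizing over $r$ yields

$$-\frac{\|y\|^2}{2\alpha d}\le G(v)-F(r^*,v)\le0 .$$

Directly from (3),

$$F(r^*,v)-G(w)-\langle g,v-w\rangle-\frac C2\|v-w\|^2=\frac1d\Big[D_\psi(Av\|Aw)+\frac{C_w}2\|y\|^2\Big].$$

By (1) applied to $\psi$, the divergence lies between $\frac{\|y\|^2}{2\ell}$ and $\frac{\|y\|^2}{2s}$. Adding the last two displays gives (7). □

**Corollary 2.** *Suppose that in every round*

$$CI+\frac\gamma dA^\dagger A\succeq\sigma I\qquad\text{and}\qquad C+\frac{C_w+1/s}{d}\|A\|^2\le L .$$

*Then the MEMR update $w_{t+1}=w_t-\frac1{\sigma t}\nabla_wF_t(r_t^*,w_t)$ obeys the bound of Theorem 1 for the losses $G_t$.*

*Proof.* By (7), each $G_t$ satisfies (1) and the update is (2). □

When $C>0$ and $\gamma\ge0$, one may take $\sigma=C$. This includes the condition of [1, Lemma 2] for a single query. With fixed margins we have $G_t\ge0$, so $\|m_t-w_1\|^2\le2G_t(w_1)/\sigma$. The length $D$ for the best comparator is then bounded whenever the losses at the starting point are.

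**Summary:** The argument uses only that $\mathcal R$ is closed and convex. It does not matter which order or margin constraints are active, and $\phi$ need not be separable or twice differentiable.

## 4 EXAMPLES

Two one-dimensional examples account for the two terms of Theorem 1.

**The coefficient of $\log T$ is exact.** Let

$$h(w)=\frac\sigma2w^2+\frac{L-\sigma}2\max(w,0)^2-LDw .$$

This function satisfies (1) and is minimized at $D$. Take $f_t(w)=h(w)$ for odd $t$ and $f_t(w)=h(-w)$ for even $t$, with $w_1=u=0$.

By induction on (2), $w_t=0$ for odd $t$ and $w_t=\frac{LD}{\sigma(t-1)}$ for even $t$. Odd rounds contribute nothing to the regret, and each even round contributes at least $LDw_t$. For even $T$, the point $0$ is best in hindsight by symmetry, and

$$R_T(0)\ge\frac{L^2D^2}\sigma\Big(1+\frac13+\dots+\frac1{T-1}\Big)\ge\frac{L^2D^2}{2\sigma}\log T .$$

Since $D$ is arbitrary, no bound depending only on $\sigma$, $L$ and $T$ can hold.

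**The additive term must be exponential in $L/\sigma$.** We adapt an example from [7]. Let $L=k\sigma$, $f_t(w)=\frac L2w^2$, $w_1=D$ and $u=0$. Then $w_{t+1}=(1-k/t)w_t$, so $|w_t|=\binom{k-1}{t-1}D$. For $T\ge k$,

$$R_T(0)=\frac{LD^2}2\sum_{j=0}^{k-1}\binom{k-1}{j}^2=\frac{LD^2}2\binom{2k-2}{k-1}.$$

The exponential cost of the opening rounds thus belongs to algorithm (2) itself. We have not tried to optimize its base.

## 5 CONCLUSION

The regret guarantee of MEMR follows from comparing two parabolas at the point $u+w_t-w_{t+1}$. This comparison moves the gradient from the iterate to the comparator and produces the telescoping potential in the same step, so the second half of the classical argument is no longer needed. A completed square in the targets then carries the guarantee to ranking, with fixed or rewarded margins.
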